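# An exact threshold and an algorithm that reaches it for random signed $k$-SAT with rarely overlapping intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Interval-$k$-SAT ($k$-iSAT), variables range over $[0,1]$ and a literal requires a variable to lie in an interval. Ballerstein and Theis gave an algorithm which solves random 3-iSAT with uniformly random intervals, $n$ variables and $m\le 2.3n$ clauses. They also suggested studying other interval distributions.

For every $k\ge3$ and every interval distribution $\nu$, we give a ratio $c^*(\nu)$ above which a random formula is unsatisfiable with high probability. For uniform intervals and $k=3$, it is less than $7.81$. Our main result is that this limit is attained whenever two independent intervals meet with probability at most a small constant $q_0(k)>0$. In that case $c^*(\nu)$ is the exact satisfiability threshold, and a polynomial-time algorithm decides satisfiability with high probability for every $m=O(n)$, even at the threshold.

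## 1. Introduction

A *signed literal* is a statement $x\in S$, where $x$ is a variable and $S$ is a set of truth values. In *$k$-iSAT*, the sets $S$ are subintervals of $[0,1]$, and a formula is a conjunction of clauses, each a disjunction of $k$ literals. One looks for a satisfying *interpretation*, that is, values for the variables which make every clause true. Two disjoint intervals suffice to encode classical $k$-SAT, so for $k\ge 3$ the problem is NP-complete however short the intervals are. Chepoi et al. [7] classify the complexity for general set systems.

Ballerstein and Theis [4] analyzed a Unit Clause algorithm with a repair routine on random 3-iSAT formulas with uniformly random intervals. It succeeds with high probability (whp) if $m/n\le2.3$. They ask for a ratio beyond which formulas are unsatisfiable, and they suggest using other interval distributions. They also propose giving each variable a value which lies in as many of its intervals as possible. For literals of the form $x\le a$ and $x\ge a$, Laus and Theis [15] found the threshold for $k=2$ and an upper bound for every $k$.

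Exact thresholds for $k\ge3$ are known in two degenerate cases. If the interval is a fair choice between two disjoint ones, we have classical random $k$-SAT, whose threshold was recently determined by Achlioptas and Vorobyev [2]. No efficient algorithm is known to reach it.

If two random intervals never meet, each variable can satisfy only one clause, and we have a matching problem. Its threshold $c_0$ is that of cuckoo hashing [10, 11, 13]. This result extends to variables with larger capacities [16], where the problem is still a flow problem. When some pairs of clauses may share a variable and others may not, that structure is lost.

**In this paper** we show how far the ratio can be pushed, for all distributions $\nu$ under which intervals rarely meet. We define a number $c^*(\nu)$ through a weighted version of the overlap problem proposed in [4], and prove the following.

- For every $\nu$, formulas with ratio above $c^*(\nu)$ are whp unsatisfiable (Theorem 2). In particular, the constant $2.3$ of [4] cannot be raised to $7.81$.
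- If two independent intervals meet with probability at most $q_0(k)$, then $c^*(\nu)$ is the exact threshold. Moreover, a polynomial-time algorithm whp solves or refutes the formula at every bounded ratio (Theorem 3).

The second statement is the main result. It covers sufficiently short intervals in uniformly random position. It also covers literals $x=a$, with $a$ uniform among $K$ truth values, once $K$ is a large enough constant. For $K=2$ this is classical random $k$-SAT, and for every $K\ge2$ it is NP-complete in the worst case. We do not compute $q_0(k)$, and we do not claim the second statement for uniformly random intervals.

Exact thresholds are known for some other NP-complete problems, such as 1-in-$k$ SAT [1], where unit propagation governs the transition, and the model of Connamacher and Molloy [8]. We know of none for $k$-iSAT with $k\ge3$ beyond the degenerate cases.

**Outline.** Section 2 presents the algorithm and the results, and Section 3 proves the upper bound. Sections 4 and 5 establish the expansion properties which the algorithm needs. Section 6 evaluates its satisfiability test, and Section 7 proves the main theorem. Section 8 lists open questions. Two computations are deferred to the appendix.

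**Conventions.** The integer $k\ge3$ and the distribution $\nu$ are fixed, and $n\to\infty$. Constants may depend on $k$. We write $\mathrm{Po}(\mu)$ for a Poisson variable with mean $\mu$.

## 2. An algorithm for random $k$-iSAT

### 2.1. The random model

Let $\nu$ be a probability distribution on the nonempty closed subintervals of $[0,1]$; single points are allowed. The formula $F$ has $m$ independent clauses. Each clause has $k$ distinct variables, chosen uniformly from the $n$ variables, with independent intervals of law $\nu$. The *overlap probability* is
$$q:=\mathbf P[I\cap I'\ne\emptyset],\qquad I,I'\text{ independent with law }\nu .$$

A *profile* is a finite sequence $\lambda_1\ge\dots\ge\lambda_T\ge0$ with $\lambda_1>0$; we put $\lambda_{T+1}:=0$. For each $t\le T$, independently draw $\mathrm{Po}(\lambda_t-\lambda_{t+1})$ intervals from $\nu$ and give them weight $t$. Define
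$$\Delta(\lambda):=\mathbf E\min_{z\in[0,1]}\bigl(\text{total weight of the intervals not containing }z\bigr)$$
and
$$c^*(\nu):=\frac{(k-1)^{k-1}}{k^k}\,\inf_\lambda\left(\frac{\sum_t\lambda_t^{k/(k-1)}}{\Delta(\lambda)}\right)^{k-1}.\tag{1}$$

We also need $g(x):=1-e^{-x}$ and $h(x):=1-e^{-x}-xe^{-x}$. The ratio $xg(x)/h(x)$ is the mean of $\mathrm{Po}(x)$ conditioned on being at least 2. It increases strictly from $2$ to $\infty$. Let $\mu_0$ be the point where it equals $k$; then $\mu_0>2$. Put
$$c_0:=\frac{\mu_0}{k\,g(\mu_0)^{k-1}}=\frac{h(\mu_0)}{g(\mu_0)^k}.$$

### 2.2. Description of the algorithm and results

Repeatedly delete a variable which occurs in at most one clause, together with that clause. What remains is the *core*. A satisfying interpretation of the core extends to $F$ by undoing the deletions.

Let $V$ be the set of core variables, $N:=|V|$, and $M$ the number of core clauses. All the following notation refers to the core. The degree of $v$ is $d_v\ge2$, and $I_{a,v}$ is the interval of $v$ in clause $a$. For $S\subseteq V$:

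- $D(S):=\sum_{v\in S}d_v$;
- $\mathcal N(S)$ is the set of clauses which meet $S$;
- $e(S)$ is the number of clauses *inside* $S$, that is, with all their variables in $S$;
- $G(S)$ is the bipartite incidence graph between $S$ and $\mathcal N(S)$.

Connectedness and components of $S$ refer to $G(S)$.

Let $\omega_v$ be the largest number of intervals of $v$ with a common point. We call $v$ *plain* if $\omega_v=1$, and *special* otherwise. A plain variable satisfies at most one clause. Starting from the set $B$ of special variables, we grow a set in two phases.

- **Phase I.** While some clause has exactly one variable outside the set, add this variable, and call the clause its *witness*. Let $Z$ be the result.
- **Phase II.** While some variable outside the set has at most one clause which does not meet the set, add this variable. Let $U$ be the result, and $R:=V\setminus U$.

By construction,
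$$\begin{aligned}&\text{every clause not inside $Z$ has at least two variables outside $Z$;}\\&\text{every variable of $R$ lies in at least two clauses inside $R$.}\end{aligned}\tag{2}$$

The components of $U$ are the *clusters*. Each contains a special variable, and no clause meets two of them. An assignment to a cluster $\Gamma$ is *admissible* if it satisfies all clauses inside $\Gamma$. Let $\operatorname{loss}(\Gamma)$ be the minimum, over admissible assignments, of the number of clauses in $\mathcal N(\Gamma)$ not satisfied by a variable of $\Gamma$. It is $\infty$ if there is no admissible assignment. The *excess* of the formula is
$$\mathcal E:=e(R)+\sum_\Gamma\operatorname{loss}(\Gamma)-|R|.$$

In the algorithm, $C$ is the constant from Lemma 7 below.

> **Algorithm 1.**
> 1. If the clauses of $F$ can be matched to distinct variables occurring in them, output the resulting interpretation.
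> 2. Compute the core. If $M>\sum_v\omega_v$, answer "unsatisfiable".
> 3. Compute the clusters. If one of them has $D(\Gamma)>C\ln n$, give up.
> 4. Compute $\mathcal E$. If $\mathcal E>0$, answer "unsatisfiable". Otherwise let $\sigma$ be an assignment to $U$ which is admissible and optimal on every cluster.
> 5. Keep the values of $\sigma$ on $Z$ only. Try to match the core clauses not satisfied by these values to distinct variables of $V\setminus Z$. If this succeeds, extend the resulting interpretation to $F$ and output it. Otherwise give up.

Only the right endpoints of a variable's intervals need to be tried as its values. So step 4 examines at most $\prod_{v\in\Gamma}d_v\le2^{D(\Gamma)}$ assignments per cluster, and the running time is polynomial. The algorithm does not need to know $\nu$.

**Lemma 1.** *Algorithm 1 never gives a wrong answer. Step 5, if reached, succeeds whenever the following hold for some $s>0$.*

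- **(H1)** *$e(S\cup Z)-e(Z)\le|S|$ for all $S\subseteq V\setminus Z$ with $|S|\le s$.*
- **(H2)** *Every $W\subseteq R$ with $|W|\le s$ meets at least $|W|$ clauses inside $R$.*
- **(H3)** *$e(S)\le|S|-|Z|$ for all $S\subseteq V$ with $s\le|S|\le N-s$.*

Our results on random formulas are as follows.

**Theorem 2.** *Let $k\ge3$, and let $\nu$ be arbitrary. If $m/n\to c>c^*(\nu)$, then whp $F$ is unsatisfiable. If $k=3$ and the intervals are spanned by two independent uniform points, then $c^*(\nu)<7.81$.*

**Theorem 3.** *For every $k\ge3$ there is a $q_0>0$ such that the following hold for every $\nu$ with $q\le q_0$.*

*(a) For every sequence $m=O(n)$, whp Algorithm 1 does not give up. Thus it finds a satisfying interpretation or proves that there is none.*

*(b) Let $m/n\to c$. Then whp $F$ is satisfiable if $c<c^*(\nu)$, and unsatisfiable if $c>c^*(\nu)$.*

**Corollary 4.** *Let $q_2$ be the probability that a random interval meets each of two further independent ones. Along any family of distributions with $q\to0$ and $q_2=o(q)$,*
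$$c^*(\nu)=c_0+\left(\frac{\mu_0^2}{2g(\mu_0)^k}+o(1)\right)q .$$

For $k=3$, we have $c_0\approx0.918$, and the coefficient of $q$ is about $3.35$. The corollary applies to $K$ equally likely truth values, where $q=1/K$. It also applies to uniformly placed intervals of length $\varepsilon$, where $q\sim2\varepsilon$.

### 2.3. Proof of the matching lemma

*Proof of Lemma 1.* The answers in steps 1, 2 and 5 are clearly correct. A satisfying interpretation is admissible on every cluster, so at least $\mathcal E+|R|$ clauses are not satisfied by $U$. Each of these needs its own variable of $R$, because these variables are plain. Hence $\mathcal E\le0$, and step 4 is correct.

Now let $\mathcal E\le0$. For $S\subseteq V\setminus Z$, let $A(S)$ be the set of clauses inside $S\cup Z$ which are not satisfied by the values of $\sigma$ on $Z$. By Hall's theorem, it suffices to show $|A(S)|\le|S|$. Put $W:=V\setminus(S\cup Z)$.

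If $|S|\le s$, use (H1) and the fact that $\sigma$ satisfies all clauses inside $Z$. If $|S|>s$ and $|W|>s$, apply (H3) to $S\cup Z$.

Finally, let $|W|\le s$. Exactly $\mathcal E+|R|\le|R|$ clauses are not satisfied by $\sigma$. By (H2), at least $|W\cap R|$ of them meet $W$. So at most $|S\cap R|$ of them belong to $A(S)$. Every other clause of $A(S)$ is satisfied under $\sigma$ by a variable of $S\cap U$. These variables are plain, so there are at most $|S\cap U|$ such clauses. ∎

### 2.4. Random formulas

We use the following known facts. Assume $m/n\to c$.

**(F1)** If $c<c_0$, then whp the clauses can be matched to distinct variables [11, Theorem 1.1].

**(F2)** Let $c>\min_{x>0}x/(kg(x)^{k-1})$, and let $\mu=\mu(c)$ be the largest root of $\mu=kc\,g(\mu)^{k-1}$. Then, in probability,
$$N/n\to h(\mu),\qquad M/n\to\mu g(\mu)/k=c\,g(\mu)^k,$$
and the degree distribution of the core tends to $\mathrm{Po}(\mu)$ conditioned on being at least 2 [9, 14, 18].

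**(F3)** Given its degrees, the core follows the *configuration model*: the $L:=kM$ occurrences of variables are partitioned uniformly into clauses of size $k$, conditioned on no clause repeating a variable. This condition has probability bounded away from zero, so we may drop it when bounding probabilities up to a constant factor.

We also use the standard local convergence of this model. The limit is the Galton–Watson tree with the above degrees and independent intervals on its edges. Averages of a bounded function of the radius-$r$ neighbourhood converge in probability to its expectation on this tree.

The fraction of occurrences which belong to variables of degree 2 tends to $\mu/(e^\mu-1)$. We have
$$(k-1)\,\frac{\mu_0}{e^{\mu_0}-1}<1.\tag{3}$$
Indeed, substituting $k-1=(\mu_0-g(\mu_0))/h(\mu_0)$ turns (3) into $\mu_0^2<2(\cosh\mu_0-1)$. Inequality (3) also says that $\mu_0$ lies on the increasing branch of $x/g(x)^{k-1}$. Hence $\mu(c_0)=\mu_0$, and $\mu(c)$ is smooth near $c_0$.

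Fix $\rho<1/(k-1)$ and a closed interval $J$, with $c_0$ in its interior, on which (F2) applies, $\mu>2$, and $\mu/(e^\mu-1)<\rho$. For $c\in J$, whp
$$L\ge n,\qquad 2\,|\{v:d_v=2\}|\le\rho L,\qquad\sum_v e^{4d_v}\le C_0n,\tag{4}$$
where $C_0$ is a constant. The last bound follows from Chebyshev's inequality, applied to the negatively associated binomial degrees of $F$. By Cauchy–Schwarz, (4) implies
$$D(S)\le\sum_{v\in S}d_ve^{d_v}\le\sqrt{C_0n|S|}\qquad\text{for all }S\subseteq V.\tag{5}$$
Given the degrees, variables are special independently, each with probability at most $q\binom{d_v}2$. So whp $|B|\le(C_0q+o(1))n$.

## 3. An upper bound for every distribution

For a profile $\lambda$, define
$$\Phi_c(\lambda):=\Delta(\lambda)+\sum_t\min_{\beta\ge0}\,(c\beta^k-\lambda_t\beta)=\Delta(\lambda)-(k-1)\,c\sum_t\Bigl(\frac{\lambda_t}{kc}\Bigr)^{k/(k-1)}.\tag{6}$$
Solving for $c$ shows that $c>c^*(\nu)$ if and only if $\Phi_c(\lambda)>0$ for some profile.

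This is a replica symmetric functional, in the spirit of Monasson and Zecchina [19]. The next proof is a zero-temperature form of the interpolation method [5, 12, 20]. For classical $k$-SAT, a quotient of the same shape as (1), with a different functional, appears in [2].

*Proof of Theorem 2.* Choose a profile of length $T$ with $\Phi_c(\lambda)>0$. A *random literal* has a uniform variable and an interval of law $\nu$. For $s\in[0,1]$, build a formula $F_s$ from independent random literals, with

- $\mathrm{Po}(scn)$ clauses of length $k$ and weight $T$, and
- $\mathrm{Po}((1-s)(\lambda_t-\lambda_{t+1})n)$ unit clauses of weight $t$, for each $t\le T$.

Let $H$ denote the minimum total weight of violated clauses. Then $\mathbf EH(F_0)=n\Delta(\lambda)$.

The *cost* of a literal is the increase of $H$ when that literal is required to be true. Adding a clause of weight $w$ increases $H$ by the minimum of $w$ and the costs of its literals. Given $F_s$, let $\beta_t$ be the probability that a random literal has cost at least $t$. Differentiating in the Poisson rates gives
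$$\frac{d}{ds}\mathbf EH(F_s)=n\,\mathbf E\sum_{t\le T}(c\beta_t^k-\lambda_t\beta_t).$$
Therefore $\mathbf EH(F_1)\ge n\Phi_c(\lambda)$.

Give the clauses of $F$ weight $T$. We can couple $F$ and $F_1$ so that they differ in $o(n)$ clauses in expectation. One clause changes $H$ by at most $T$. So $\mathbf EH(F)=\Omega(n)$, and Azuma's inequality gives $H(F)>0$ whp.

The numerical bound is derived in Appendix A.1. ∎

## 4. Sets of intermediate size

At ratio $c_0$, the core has about as many clauses as variables. We show that sets which are neither very small nor almost everything have linearly many variables to spare. This will give (H3).

We use a theorem of Bordenave, Lelarge and Salez [6, Theorem 3]. Suppose that bipartite graphs converge locally to the unimodular two-type Galton–Watson tree whose two degree distributions have finite means and generating functions $\phi$ and $\psi$. Then the fraction of vertices of the first type missed by a maximum matching tends to
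$$\max_{0\le t\le1}\left\{\phi\Bigl(1-\frac{\psi'(1-t)}{\psi'(1)}\Bigr)-\frac{\phi'(1)}{\psi'(1)}\bigl(1-\psi(1-t)-t\psi'(1-t)\bigr)\right\}.\tag{7}$$

**Lemma 5.** *For every $\delta>0$ there is an $\eta>0$ such that, if $m/n\to c$ with $|c-c_0|\le\eta$, then whp*
$$e(S)\le|S|-\eta n\qquad\text{for all $S\subseteq V$ with }\delta n\le|S|\le N-\delta n .$$

*Proof.* Let $\partial(S):=D(S)-k\,e(S)$. We first claim that there is a $\zeta>0$ such that, for $c$ near $c_0$, whp no $S$ in the given size range has both
$$\bigl|e(S)-|S|\bigr|\le\zeta n\quad\text{and}\quad\partial(S)\le\zeta n.\tag{8}$$

Label the clauses. Any $j$ given clauses are all inside $S$ with probability $\binom{D(S)}{kj}/\binom{kM}{kj}$. So the expected number of sets satisfying (8) with $|S|=i$ and $e(S)=j$ is at most
$$\binom Ni\binom Mj\binom{kM}{\lfloor\zeta n\rfloor}\Big/\binom{kM}{kj}.$$
The logarithm of this is $-(k-2)N\,\mathrm{Ent}(i/N)$, where $\mathrm{Ent}$ is the binary entropy function, plus an error term. The error is an arbitrarily small multiple of $n$ when $\zeta$ and $|M-N|/n$ are small. Since $k\ge3$ and $i/N\in[\delta,1-\delta]$, the claim follows.

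Next we show that a set with $e(S)$ close to $|S|$ must have small $\partial(S)$. Independently with probability $\tau$, cut each core clause down to one uniformly chosen variable. An occurrence survives with probability $\kappa:=1-\tau+\tau/k$. The resulting graph satisfies the hypothesis of (7), with
$$\phi(z)=(1-\tau)z^k+\tau z,\qquad\psi(z)=\psi_0(1-\kappa+\kappa z),\qquad\psi_0(z)=\frac{e^{\mu z}-1-\mu z}{e^\mu-1-\mu}.$$
Put $x:=\mu\kappa t$. The argument of $\phi$ in (7) equals $g(x)/g(\mu)$, and the last bracket equals $h(x)/h(\mu)$. Also $\phi'(1)/\psi'(1)=h(\mu)/(cg(\mu)^k)$. So whp a maximum matching misses at most $(f(c,\tau)+o(1))n$ clauses, where
$$f(c,\tau):=\max_{0\le x\le\mu}\Bigl\{c\,g(x)^k-h(x)+c\tau\,g(x)\bigl(g(\mu)^{k-1}-g(x)^{k-1}\bigr)\Bigr\}.$$

Before cutting, choose $S$ to maximize $e(S)-|S|+\tau\partial(S)/k$. After cutting, whp $e(S)+\tau\partial(S)/k+o(n)$ clauses are inside $S$, and at most $|S|$ of them can be matched. Hence whp
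$$e(S)-|S|+\tfrac\tau k\,\partial(S)\le(f(c,\tau)+o(1))\,n\qquad\text{for all }S\subseteq V.\tag{9}$$

The logarithmic derivative of $h/g^k$ is $(e^{-x}/g)(xg/h-k)$. Thus $c_0g^k-h\le0$, with equality only at $0$ and $\mu_0$. For $c=c_0$, the coefficient of $\tau$ in $f$ vanishes at both points. It follows that $f(c_0,\tau)=o(\tau)$ as $\tau\to0$.

By continuity, we can fix $\tau$ and then $\eta\le\tau\zeta/(3k)$ such that $f(c,\tau)\le\tau\zeta/(3k)$ whenever $|c-c_0|\le\eta$. Now (9) shows that every $S$ with $e(S)>|S|-\eta n$ satisfies (8). The claim completes the proof. ∎

## 5. The sizes of the clusters

A large cluster, a violation of (H1), and a violation of (H2) each produce the same kind of subgraph. We define it and show that it is rare.

For $S\subseteq V$, let $b(S):=|S\cap B|$. Let $\operatorname{hv}(S)$ be the number of *heavy* variables in $S$, meaning those of degree at least 3. Let $\operatorname{cyc}(S)$ be the cycle rank of $G(S)$, which is monotone in $S$. The number of edges minus the number of vertices of $G(S)$ is
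$$\chi(S):=D(S)-|S|-|\mathcal N(S)|=\sum_{a\in\mathcal N(S)}(|a\cap S|-1)-|S|.$$
For connected $S$, we have $\operatorname{cyc}(S)=\chi(S)+1$. We call $\Gamma$ *thin* if it is connected and
$$\operatorname{hv}(\Gamma)\le2\bigl(b(\Gamma)+\operatorname{cyc}(\Gamma)\bigr).$$

**Lemma 6.** *A connected set $\Gamma$ is thin if it has a subset $Y$ with $e(Y)\ge|Y|-b(\Gamma)$ and $|\mathcal N(\Gamma)\setminus\mathcal N(Y)|\le|\Gamma\setminus Y|$.*

*Proof.* We have $\chi(Y)\ge2e(Y)-|Y|\ge|Y|-2b(\Gamma)$. Moreover,
$$\chi(\Gamma)-\chi(Y)\ge\sum_{v\in\Gamma\setminus Y}(d_v-2)\ge\operatorname{hv}(\Gamma\setminus Y).$$
Adding these gives $\operatorname{hv}(\Gamma)\le2b(\Gamma)+\chi(\Gamma)$. ∎

### 5.1. A tail bound for thin sets

**Lemma 7.** *There are $\delta,\gamma,q_1,C>0$, depending only on $k$, such that the following hold if $m/n\to c\in J$ and $q\le q_1$. Call a set* small *if it has at most $\delta n$ variables.*

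*(a) Condition on degrees and intervals which satisfy (4) and $|B|\le2C_0q_1n$. For all $v$ and $s$, the probability that $v$ lies in a small thin set $\Gamma$ with $D(\Gamma)\ge s$ is at most $Ce^{d_v-\gamma s}$.*

*(b) Whp, every small thin set $\Gamma$ has $D(\Gamma)\le C\ln n$ and $\operatorname{cyc}(\Gamma)\le1$.*

*Proof.* Declare $v$ and all variables of degree 2 to be *open*. Declare each other variable open with a small probability $p$, independently of everything else. Put $y:=p^{-2}$.

We explore the component of $v$ among the open variables, starting from $X=\{v\}$. Take an unused occurrence of a variable in $X$, and reveal the other $k-1$ occurrences of its clause, one per step. If a revealed occurrence belongs to $X$, the step is a *collision*. If it belongs to an open variable $u\notin X$, add $u$ to $X$. Whether a variable is open is revealed when it is first met. We stop when the component is exhausted, or *early*, as soon as $D(X)>\delta'n$. The constant $\delta'$ is chosen below.

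Let $\theta,\gamma>0$ with $\theta+\gamma\le1$. Give each step the factor $e^{-\theta/(k-1)}$. Multiply this factor

- by $y$ if the step is a collision;
- by $e^{\theta(d_u-1)+\gamma d_u}$ if the step adds $u$, and by a further $y$ if $u$ is special.

Before we stop, at least $(1-k\delta')L$ occurrences are unused. By (4) and (5), the conditional expectation of a step's factor is at most
$$e^{-\theta/(k-1)}\left(1+\frac{\rho(e^{\theta+2\gamma}-1)+pC_0+yC_0\sqrt{2q_1}+y\delta'}{1-k\delta'}\right).\tag{10}$$
The four terms in the numerator account for plain variables of degree 2, plain heavy variables, special variables, and collisions.

Since $\rho<1/(k-1)$, we can fix a small $\theta$ with $e^{-\theta/(k-1)}(1+\rho(e^\theta-1))<1$. Next choose $\gamma$ and $p$, and then $\delta'$ and $q_1$, so small that (10) is at most 1. The product $\Pi$ of all factors then has $\mathbf E\,\Pi\le1$.

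Every clause that we start uses a new occurrence from $X$, which is not one through which a variable entered $X$. So the number of steps is at most $(k-1)\bigl(d_v+\sum_{u\in X\setminus\{v\}}(d_u-1)\bigr)$. If there were $j$ collisions, this gives
$$y\,e^{d_v}\,\Pi\ge e^{\gamma D(X)}\,y^{\,b(X)+j}.\tag{11}$$
If we do not stop early, each occurrence of $X$ has started a clause, brought in a variable, or caused a collision. Then $D(X)=|\mathcal N(X)|+|X|-1+j$, that is, $j=\operatorname{cyc}(X)$.

Suppose the formula contains a set $\Gamma$ as in (a), and fix one. Given the formula, all of $\Gamma$ is open with probability at least $p^{\operatorname{hv}(\Gamma)}$. We claim that the right side of (11) is then at least $e^{\gamma s}p^{-\operatorname{hv}(\Gamma)}$.

If we do not stop early, this follows from $X\supseteq\Gamma$ and thinness. If we stop early, the right side is at least $e^{\gamma\delta'n}$. By (5), this suffices once $\delta$ is so small that $\gamma\sqrt{C_0\delta}+\delta\ln(1/p)\le\gamma\delta'$. Taking expectations in (11) yields $ye^{d_v}\ge e^{\gamma s}\,\mathbf P[\Gamma\text{ exists}]$, which proves (a).

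Summing (a) over $v$, and increasing $C$, gives the first assertion of (b).

For the second, repeat the exploration with two changes: stop early when $D(X)>n^{1/4}$, and give each collision an additional factor $n^{2/3}$. The collision term in (10) becomes $o(1)$, so still $\mathbf E\,\Pi\le1$. Let $\Gamma\ni v$ be thin, with $D(\Gamma)\le C\ln n$ and $\operatorname{cyc}(\Gamma)\ge2$. If all of $\Gamma$ is open, then $ye^{d_v}\Pi\ge n^{4/3}p^{-\operatorname{hv}(\Gamma)}$ for large $n$, whether or not we stop early. So such a set exists with probability $O(e^{d_v}n^{-4/3})$. The sum over $v$ is $O(n^{-1/3})$. ∎

### 5.2. Consequences for the algorithm

**Lemma 8.** *Let $m/n\to c\in J$ and $q\le q_1$.*

*(a) Whp every cluster is small and thin.*

*(b) For every $\varepsilon>0$, if $q$ is small enough in terms of $k$ and $\varepsilon$, then whp $|U|\le\varepsilon n$.*

*(c) Whp, if $|U|\le\delta n/2$, then (H1) and (H2) hold with $s=\delta n/2$.*

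*Proof.* Assume the conclusion of Lemma 7(b).

(a) Build $U$ one variable at a time, beginning with the variables of $B$. At any time, every component $\Gamma$ of the current set is thin. To see this, apply Lemma 6 with $Y=\Gamma\cap Z$. The variables of $Y\setminus B$ have distinct witnesses inside $Y$, and each variable added in Phase II brings at most one new clause.

We now use the growth argument of Aizenman and Lebowitz [3]. Degrees are $O(\log n)$ by (4), so a new variable merges $O(\log n)$ components. If each has at most $C\ln n$ variables, the merged component is small. Being thin, it again has $D\le C\ln n$. Induction proves (a).

(b) Fix $s<s'$. Lying in a thin set with $s<D\le s'$ is a local property. So the number of such variables, divided by $n$, converges in probability to a constant. By Lemma 7(a), this constant is at most $CC_0e^{-\gamma s}$. Choose $s$ to make this less than $\varepsilon/3$.

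By Markov's inequality, the clusters with $D>s'$ contain more than $\varepsilon n/3$ variables with probability $O(e^{-\gamma s'}/\varepsilon)+o(1)$, and $s'$ is arbitrary.

The clusters with $D\le s$ lie within $s$ steps of $B$, where one step joins variables sharing a clause. By (5), one step enlarges a set $S$ to at most $k\sqrt{C_0n|S|}$ variables. For small $q$, these clusters therefore contain at most $\varepsilon n/3$ variables.

(c) Let $S$ be a minimal set violating (H1). By minimality, it is connected. More than $|S|$ clauses are inside $S\cup Z$ but not inside $Z$. By (2), each has at least two variables in $S$. Hence $\chi(S)\ge1$ and $\operatorname{cyc}(S)\ge2$.

Let $\Gamma$ be the component of $S\cup Z$ containing $S$. The clauses just mentioned and the witnesses of $(\Gamma\cap Z)\setminus B$ are all inside $\Gamma$. So $e(\Gamma)\ge|\Gamma|-b(\Gamma)$, and $\Gamma$ is thin by Lemma 6 with $Y=\Gamma$. It is also small and has cycle rank at least 2, a contradiction.

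Next let $W$ be a minimal set violating (H2). It is connected. By (2), the graph between $W$ and the clauses inside $R$ which meet $W$ has at least $2|W|$ edges. It has fewer than $2|W|$ vertices, so $\operatorname{cyc}(W)\ge2$.

Let $\Gamma$ be the component of $U\cup W$ containing $W$. The set $W$ brings fewer than $|W|$ clauses which are not in $\mathcal N(\Gamma\cap U)$. So Lemma 6 applies with $Y=\Gamma\cap Z$, as in (a), and we reach the same contradiction. ∎

## 6. The excess

We now relate $\mathcal E$ to the functional (6). The tool is min-sum message passing and its Bethe identity on trees; see [17].

**Lemma 9.** *Let $m/n\to c\in J$ and $q\le q_1$, and suppose that whp $D(U)\le L/2$. If $c<c^*(\nu)$, then whp $\mathcal E<0$.*

*Proof.* Define *costs* $\alpha_{v\to a}$ and *prices* $w_{a\to v}$ on the core. Initially all costs are 1. Prices are always given by
$$w_{a\to v}=\min_{u\in a\setminus\{v\}}\alpha_{u\to a}.$$
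In each round, all costs are updated simultaneously to
$$\alpha_{v\to a}=\min_{z\in I_{a,v}}f(z)-\min_{z\in[0,1]}f(z),\qquad\text{where } f(z):=\sum_{a'\ni v,\ a'\ne a}w_{a'\to v}\,\mathbf 1[z\notin I_{a',v}].$$
For plain $v$, this equals $\max_{a'\ne a}w_{a'\to v}$. By (2) and induction, in every round
$$\alpha_{v\to a}\le1\ \text{ for }v\notin Z,\qquad\alpha_{v\to a}=1\ \text{ for }v\in R.\tag{12}$$
Put
$$\varphi_v:=\min_z\sum_{a\ni v}w_{a\to v}\,\mathbf 1[z\notin I_{a,v}],\qquad\varphi_a:=\min_{u\in a}\alpha_{u\to a}.$$

*The contribution of $R$.* If $v\in R$, the largest price sent to $v$ is 1, and $\varphi_a=w_{a\to v}$ for each $a\ni v$. Hence
$$\varphi_v-\sum_{a\ni v}\varphi_a=-1\ \text{ for }v\in R,\qquad\varphi_a=1\ \text{ for $a$ inside }R.\tag{13}$$

*The contribution of a tree cluster.* Let $\Gamma$ be a cluster for which $G(\Gamma)$ is a tree. By (12), a clause of $\mathcal N(\Gamma)$ is offered cost 1 from outside $\Gamma$ exactly when it is not inside $\Gamma$. So the recursion on this tree is the dynamic program for $\operatorname{loss}(\Gamma)$.

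Explicitly, delete an edge $(a,v)$. Let $O_{v\to a}$ be the minimum loss on the side of $v$, and put $O_{a\to v}:=\sum_{u\in(a\cap\Gamma)\setminus\{v\}}O_{u\to a}$. Induction from the leaves shows that, after at least $|\Gamma|$ rounds:

- the minimum loss on the side of $v$, subject to $v$ taking a value in $I_{a,v}$, is $O_{v\to a}+\alpha_{v\to a}$;
- the minimum loss on the side of $a$ is $O_{a\to v}$ if $v$ satisfies $a$, and $O_{a\to v}+w_{a\to v}$ otherwise.

These minima are finite, since each clause inside $\Gamma$ can be assigned to a child variable. So they are at most $D(\Gamma)$. For every $v\in\Gamma$ and every $a\in\mathcal N(\Gamma)$, we obtain
$$\operatorname{loss}(\Gamma)=\varphi_v+\sum_{a'\ni v}O_{a'\to v},\qquad\operatorname{loss}(\Gamma)=\varphi_a+\sum_{u\in a\cap\Gamma}O_{u\to a}.$$
Sum the first identity over $v$, and subtract the second one $|a\cap\Gamma|-1$ times for each $a$. The $O$-terms cancel. Since $\chi(\Gamma)=-1$, what remains is
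$$\operatorname{loss}(\Gamma)=\sum_{v\in\Gamma}\Bigl(\varphi_v-\sum_{a\ni v}\varphi_a\Bigr)+\sum_{a\in\mathcal N(\Gamma)}\varphi_a.\tag{14}$$

*Summing the contributions.* Fix an integer $s\ge1$. Run $s$ rounds, and then cap all costs and prices at $s$. This preserves (13). It also preserves (14) for every tree cluster with $D(\Gamma)\le s$. Call the other clusters *bad*.

Whp every cluster has cycle rank at most 1. Then any $j$ clauses inside it contain at least $(k-1)j$ variables. By Hall's theorem, an admissible assignment exists, so $\operatorname{loss}(\Gamma)\le D(\Gamma)$. The right side of (14) is at most $sD(\Gamma)$ in absolute value. Hence
$$\Bigl|\mathcal E-\sum_v\varphi_v+(k-1)\sum_a\varphi_a\Bigr|\le2s\sum_{\Gamma\text{ bad}}D(\Gamma).\tag{15}$$
By local convergence, the bad clusters with $D(\Gamma)\le s$ contribute $o(n)$. By Lemmas 7(a) and 8(a), the others contribute $O(s^2e^{-\gamma s}n)$ in expectation, outside an event of probability $o(1)$.

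*Passing to the limit.* The capped messages are local functions. Let $p_t$ be the probability that a capped cost on the limiting tree is at least $t$. Since $D(U)\le L/2$, (12) gives $p_1\ge1/2$. Define a profile by $\lambda_t:=\mu p_t^{k-1}$ for $1\le t\le s$.

On the tree, the prices sent to a variable are independent of each other and of its intervals. Each is at least $t$ with probability $p_t^{k-1}$. Lists of fewer than two intervals contribute nothing to $\Delta$. As $\varphi_v\le sd_v$ is uniformly integrable by (4), we get, in probability,
$$\frac1n\sum_v\varphi_v\to\Delta(\lambda).$$
The $k$ costs sent to a clause are also independent, so
$$\frac1n\sum_a\varphi_a\to c\,g(\mu)^k\sum_tp_t^k=c\sum_t\Bigl(\frac{\lambda_t}{kc}\Bigr)^{k/(k-1)}.$$
Thus $\mathcal E/n$ equals $\Phi_c(\lambda)+o(1)$, up to the error from (15).

Choose $c'$ with $c<c'<c^*(\nu)$. Then $\Phi_{c'}(\lambda)\le0$. Since $\lambda_1\ge2^{1-k}\mu$, formula (6) gives $\Phi_c(\lambda)\le-\varepsilon$ for some $\varepsilon>0$ which does not depend on $s$. By Markov's inequality,
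$$\mathbf P[\mathcal E\ge0]=O(s^2e^{-\gamma s}/\varepsilon)+o(1).$$
Letting $s\to\infty$ completes the proof. ∎

## 7. Proof of the main theorem

*Proof of Theorem 3.* Take $\delta$ and $q_1$ from Lemma 7. Apply Lemma 5 with $\delta/2$ to obtain $\eta$, decreased if necessary so that $J':=[c_0-\eta,c_0+\eta]\subseteq J$. Let $\vartheta<1$ be the value of $kh(\mu)/(\mu g(\mu))$ at $c=c_0+\eta$.

By Lemma 8(b) and (5), we can choose $q_0\le q_1$ with $k\sqrt{q_0}<1-\vartheta$ such that, for $c\in J'$ and $q\le q_0$, whp
$$|U|\le\min(\delta/2,\eta)\,n\qquad\text{and}\qquad D(U)\le L/2 .$$

(a) By passing to subsequences, we may assume $m/n\to c$.

If $c<c_0$, step 1 succeeds whp by (F1).

If $c\in J'$, then whp the algorithm does not give up in step 3, by Lemmas 7(b) and 8(a). Conditions (H1)–(H3) hold whp with $s=\delta n/2$, by Lemmas 8(c) and 5. So by Lemma 1 it does not give up in step 5 either. In particular, whp $F$ is satisfiable if and only if $\mathcal E\le0$.

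Now let $c\ge c_0+\eta$. Among the intervals of $v$, at least $\binom{\omega_v}2$ pairs intersect. Given the degrees, Jensen's inequality therefore yields $\mathbf E\,\omega_v\le1+d_v\sqrt q$. The $\omega_v$ are conditionally independent, and their variances sum to at most $\sum_v d_v^2$, which is whp $O(n)$. Hence whp
$$\sum_v\omega_v\le N+k\sqrt q\,M+o(n)\le(\vartheta+k\sqrt q+o(1))\,M<M,$$
and step 2 refutes $F$.

(b) The case $c>c^*(\nu)$ is Theorem 2. If $c\in J'$ and $c<c^*(\nu)$, then whp $\mathcal E<0$ by Lemma 9, so $F$ is whp satisfiable. Since $F$ is whp unsatisfiable at $c_0+\eta\in J'$, it follows that $c^*(\nu)\le c_0+\eta$. Thus every $c<c^*(\nu)$ either lies in $J'$ or is covered by (F1). ∎

Corollary 4 is proved in Appendix A.2.

## 8. Conclusions and outlook

When intervals rarely overlap, the NP-hard part of a random formula near the threshold is confined to clusters of logarithmic size. The rest of the core behaves like a common supply of variables, and a single count decides satisfiability. This is why one algorithm works on both sides of the threshold and why the bound (1) is exact.

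Several questions remain. First, how large can $q_0(k)$ be? In particular, what is the smallest number of truth values for which random 3-SAT with literals $x=a$ has threshold (1)? In view of [2], we expect that two values are not enough.

Second, for the uniform intervals of [4] we have $q=2/3$, and we prove only the upper bound. We do not know whether (1) is exact there.

Third, near the threshold and for $q\le q_0$, satisfiability is whp equivalent to $\mathcal E\le0$. A central limit theorem for $\mathcal E$ would therefore describe the critical window.

## Appendix A. Deferred proofs

### A.1. Computation for Theorem 2

Let $\omega$ be the largest number of intervals with a common point among $j$ uniform intervals. Put
$$\Delta_j:=j-\mathbf E\,\omega=\sum_{i=1}^{j-1}\mathbf P[\omega\le i].$$
This is nondecreasing in $j$.

The endpoints form a uniform perfect matching of $2j$ ordered points. Sweeping from left to right gives a Dyck path of height $\omega$. The number of matchings with a given path is the product of the heights from which its down-steps start. This yields the following counts.

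| $j$ | matchings with $\omega\le1,2,\dots,j-1$ | $\Delta_j$ |
|---|---|---|
| 2 | 1 | 1/3 |
| 3 | 1, 9 | 10/15 |
| 4 | 1, 27, 81 | 109/105 |
| 5 | 1, 81, 441, 825 | 1348/945 |
| 6 | 1, 243, 2403, 6675, 9675 | 18997/10395 |
| 7 | 1, 729, 13095, 54375, 104175, 130095 | 302470/135135 |

For the profile with the single entry $\lambda_1=5/2$,
$$\Delta(\lambda)\ge\sum_{j\ge2}e^{-5/2}\frac{(5/2)^j}{j!}\,\Delta_{\min(j,7)}>0.5446 .$$
By (1), $c^*(\nu)\le\frac4{27}\cdot(5/2)^3/0.5446^2<7.81$.

### A.2. Proof of Corollary 4

*Upper bound.* In a nonempty list of intervals, the largest number with a common point is at most 1 plus the number of intersecting pairs. So the profile with the single entry $\mu_0$ has
$$\Delta\ge\mu_0-g(\mu_0)-\tfrac12q\mu_0^2=(k-1)h(\mu_0)-\tfrac12q\mu_0^2 .$$
By (1),
$$c^*(\nu)\le c_0\Bigl(1-\frac{q\mu_0^2}{2(k-1)h(\mu_0)}\Bigr)^{1-k}=c_0+\frac{q\mu_0^2}{2g(\mu_0)^k}+O(q^2).$$

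*Lower bound.* We first show that every tree cluster $\Gamma$ has $\operatorname{loss}(\Gamma)\le|\mathcal N(\Gamma)|-|\Gamma|-1$. Root $G(\Gamma)$ at a special variable, let this variable satisfy two clauses, and delete it together with these two clauses.

In the remaining forest, every variable has a child clause, and every clause inside $\Gamma$ has a child variable. So one matching covers all remaining variables, and another covers all remaining clauses inside $\Gamma$. By the Mendelsohn–Dulmage theorem, a single matching covers both sets. This gives an admissible assignment satisfying at least $|\Gamma|+1$ clauses.

By the estimates following (15), clusters with a cycle have total degree $o(n)$ whp. Hence, for $c\in J'$, whp
$$\mathcal E\le M-N-\#\{\text{clusters}\}+o(n).$$

We now count the clusters, up to errors $o(n)$. By the Bonferroni inequality and $q^2\le q_2$, there are at least $(\frac12q\mu^2-O(q_2))n$ special variables. For fixed $s$, only $O_s(q^2)n$ of them have another special variable within $s$ steps, since distinct variables have independent intervals. Moreover, the expectation of $\sum_{v\in B}e^{d_v}$ is $O(qn)$. So Lemma 7(a), used as in Lemma 8(b), shows that whp only $O(qe^{-\gamma s})n$ special variables lie in clusters with $D>s$.

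Each of the other special variables is the only special variable in its cluster. Letting $q\to0$ and then $s\to\infty$, we find at least $(\frac12\mu^2-o(1))qn$ clusters.

Finally, $(M-N)/n$ tends to $c\,g(\mu)^k-h(\mu)$. This vanishes at $c_0$ and has derivative $g(\mu)^k$ in $c$. Fix $\varepsilon\in(0,1)$ and put
$$c:=c_0+(1-\varepsilon)\frac{q\mu_0^2}{2g(\mu_0)^k}.$$
For small $q>0$, whp $\mathcal E<0$ at this ratio, so $F$ is whp satisfiable. Theorem 2 then gives $c\le c^*(\nu)$. ∎
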